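\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\RR}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\Sp}{\mathcal S}
\newcommand{\Fr}{_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Minimax Flow over Meshed Linear Networks with Unknown Reactances:
Probing Bounds and Microgrid Application}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
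The minimax flow problem asks for the dispatch of suppliers that minimizes the largest line loading. On an acyclic network it can be solved without knowing the line reactances. We study how many trial redispatches, or probes, this takes on a known meshed graph with linear (DC) flows and loads that stay constant during probing. If only steady-state flows are measured, the worst case requires a number of probes linear in the number of suppliers, even at treewidth two and for any approximation factor. If the suppliers also record their own phases, then $\min\{6\tau+6,\lfloor\sqrt{2M}\rfloor\}$ arbitrarily small random probes almost surely yield the exact optimum from noiseless data, whatever the reactances. Here $\tau$ is the treewidth and $M$ is the number of lines. Given bounds on the reactances, $O(\tau\log N)$ probes on $N$ buses also tolerate measurement errors that are polynomially small in $N$. Droop-controlled inverters can compute the required phases from their own power measurements.
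\end{abstract}

\section{Introduction}

\subsubsection*{Problem description and motivation}
Overloads in a power network can be prevented by sharing generation so that the most loaded line is as far as possible from its capacity. Coraggio, Jafarpour, Bullo and di Bernardo \cite{CJBD} showed that, on acyclic networks, this minimax dispatch is attained when the suppliers agree on their maximum downstream flows. Their controller is driven by measured flows and uses no line reactance. They left meshed networks as an open direction.

On a meshed network, the effect of a redispatch depends on the reactances, which may be poorly known. A controller without a model must find this effect by experiment. The direct method is to move each supplier in turn and read the flows. It takes one experiment per supplier, during all of which the loads must hold still, and so it scales badly to networks with many small generators.

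In this paper we show that this cost is unavoidable, up to a constant factor, if only flows are read. We then show that it disappears once each supplier keeps track of its own phase. The number of experiments is then bounded in terms of the treewidth of the graph, independently of the number of suppliers. Treewidth measures how far a graph is from being acyclic, and it is small for many benchmark grids \cite{MAL}. No phase is measured at any consumer, and the reactances themselves need not be identifiable.

\subsubsection*{Literature on measurement-based network operation}
The sensitivities of flows to injections are commonly estimated by regression, using at least as many samples as there are independent injections \cite{CDS14}, or recursively under persistent excitation \cite{POBD}. Fewer samples can be used if the sensitivities are assumed to have an approximately sparse representation \cite{CDS15}. Inverter probing has been used to identify radial feeders \cite{CK}. For a grid of unknown topology, the number of operating points needed to identify the admittances is linear in the number of buses \cite{RSPR}. The recovery of conductances from one set of edge currents and boundary voltages is studied in \cite{KM}.

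\subsubsection*{Literature on matrix recovery}
A probe returns a matrix--vector product, and structured matrices can often be recovered from few such products. This is known for symmetric matrices with a given sparsity pattern \cite{PT}, for hierarchically low-rank matrices \cite{HT,LM}, and for elliptic solution operators \cite{SO}. Roughly $\sqrt q$ products suffice to approximate a matrix from a known $q$-dimensional linear family \cite{Amsel}. These methods use products with both the matrix and its transpose; see \cite{BHOT} for the difficulties that arise otherwise. In our setting, a product with the transposed sensitivity matrix would require phase shifters in the lines. Moreover, the possible sensitivity matrices do not form a linear family.

\subsubsection*{Contributions}
For linear flows on a known graph, with loads held constant during probing, we prove the following.
\begin{enumerate}
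\item With steady-state flows alone, a number of probes linear in the number of suppliers can be necessary for any prescribed approximation factor, already at treewidth two (Theorem~\ref{thm:lower}).
\item With exact flows and supplier phases, $\min\{6\tau+6,\lfloor\sqrt{2M}\rfloor\}$ random probes and one convex program almost surely recover all sensitivities, and hence the minimax dispatch. This holds for every connected graph and all positive reactances (Theorem~\ref{thm:main}).
\item Given bounds on the reactances, $O(\tau\log N)$ Gaussian probes with measurement error $\eta$ give sensitivity error $N^{O(1)}\sqrt\eta$ with high probability (Theorem~\ref{thm:noise}). For a fixed relative mean-square error, $O(\log N)$ noiseless probes suffice on every graph (Proposition~\ref{pro:ms}).
\end{enumerate}
For a droop-controlled microgrid with sinusoidal flows, we obtain the sensitivities at the current operating point in the limit of small probes (Corollary~\ref{cor:ac}).

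The closest techniques are those of \cite{PT,LM,SO}. They are suited to the symmetric map from supplier injections to supplier phases, which by itself does not determine the line flows. We reach the flows by selecting, among all reactances that explain the data, those of maximum energy. This estimate is computed centrally: our bounds concern experiments on the network, not communication.

\section{Review of flow networks}

\subsubsection*{Notation}
We write $A[I,I']$ for the submatrix of $A$ with rows in $I$ and columns in $I'$, ignoring indices that $A$ does not have. The Frobenius norm is $\|\cdot\|\Fr$. Absolute values and inequalities are entrywise.

\subsubsection*{Graph theory}
Let $\G=(\V,\E)$ be a connected simple graph with $N$ vertices and $M$ arbitrarily oriented edges, and let $B\in\RR^{N\times M}$ be its incidence matrix. A \emph{separation} is a pair of subgraphs $(\V_1,\E_1)$, $(\V_2,\E_2)$ such that $\V_1\cup\V_2=\V$ and $\E_1,\E_2$ partition $\E$. Its \emph{order} is $|\V_1\cap\V_2|$.

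A \emph{tree decomposition} assigns a set of vertices, called a bag, to each node of a tree. Each edge of $\G$ must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{treewidth} $\tau$ is the least possible size of the largest bag, minus one. We set $b\triangleq\tau+1$.

\subsubsection*{Commodity}
The \emph{suppliers} are the vertices $0,1,\dots,n$, with $n\ge1$, and the other vertices are \emph{consumers}. The net injection at vertex $i$ is $m_i$, and it is given at the consumers. A \emph{dispatch} is a choice of the supplier injections $m_{\mathrm s}$ such that $\sum_i m_i=0$ and $m_{\min}\le m_{\mathrm s}\le m_{\max}$. The limits are net of local demand and may have either sign. We assume that a dispatch exists.

\subsubsection*{Flows}
Edge $e$ has a capacity $\bar f_e>0$ and a reactance $r_e>0$. With $R\triangleq\diag(r)$, the flows $f$ and the phases $\theta$ satisfy
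\begin{equation}\label{eq:dc}
Bf=m,\qquad Rf=B\T\theta .
\end{equation}
These equations determine $f$ uniquely, and $\theta$ up to a common constant.

Let $T\in\RR^{N\times n}$ be the matrix whose $i$-th column is $+1$ at supplier $i$, $-1$ at supplier $0$, and zero elsewhere. Every redispatch changes $m$ by $Tz$ for some $z\in\RR^n$. It changes the flows by $Hz$ and the relative supplier phases $T\T\theta$ by $\Lambda z$. The \emph{sensitivity matrix} $H=H(r)$ and the \emph{impedance matrix} $\Lambda=\Lambda(r)$ are defined by
\begin{equation}\label{eq:H}
BH=T,\qquad RH=B\T\Theta,\qquad \Lambda=T\T\Theta
\end{equation}
for some $\Theta\in\RR^{N\times n}$. Neither depends on the loads. For another positive vector $\hat r$ we write $\hat R$, $\hat H$, $\hat\Lambda$ for the corresponding matrices.

The next facts are classical.

\begin{lemma}[Reciprocity and Thomson's principle]\label{lem:thomson}
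We have $\Lambda=H\T RH$ and $|H|\le1$. Moreover, for every $\hat r>0$ and every $K\in\RR^{M\times n}$ with $BK=T$,
\begin{equation}\label{eq:thomson}
K\T\hat RK=\hat\Lambda+(K-\hat H)\T\hat R(K-\hat H).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:H}, $H\T RH=(BH)\T\Theta=\Lambda$. Each column of $H$ is a unit flow that runs from higher to lower phase. It is therefore a convex combination of unit flows along paths, which gives $|H|\le1$. Finally, the columns of $\hat R\hat H$ lie in the range of $B\T$ and $B(K-\hat H)=0$. Hence $(K-\hat H)\T\hat R\hat H=0$, and \eqref{eq:thomson} follows by expansion.
\end{proof}

By \eqref{eq:thomson}, $\tr\Lambda(\hat r)=\min_{BK=T}\tr(K\T\hat RK)$ is a minimum of linear functions of $\hat r$. It is thus concave, as observed in \cite{SH}.

\section{Problem formulation}

\subsection{Minimax flow problem}
Following \cite{CJBD}, we measure a dispatch by its largest loading, $J\triangleq\max_{e\in\E}|f_e|/\bar f_e$. A value $J\ge1$ signals an overload. Let $J^*$ be the minimum of $J$ over all dispatches.

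\begin{problem}[Minimax flow with unknown reactances]\label{prb}
Given the graph, the capacities and the supplier limits, but not $r$, use measurements to find a dispatch with $J=J^*$.
\end{problem}

If the present injections are $m^0$ and the present flows are $f^0$, an optimal redispatch solves the linear program
\begin{equation}\label{eq:lp}
\min_{z\in\RR^n}\ \max_{e\in\E}\frac{|f^0_e+(Hz)_e|}{\bar f_e}
\qquad\text{s.t.}\quad m_{\min}\le(m^0+Tz)_{\mathrm s}\le m_{\max}.
\end{equation}
The only unknown here is $H$. On an acyclic graph it is determined by $BH=T$, so no experiment is needed.

\subsection{Probes}

\begin{definition}[Probe]
A \emph{probe} applies a redispatch $Tz$ while the loads remain constant. A \emph{flow probe} returns the resulting flows. A \emph{flow--phase probe} returns the changes $Hz$ and $\Lambda z$ of the flows and of the relative supplier phases.
\end{definition}

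Clearly $n$ flow probes, together with $f^0$, determine $H$. We first show that this cannot be improved by more than a constant factor, even if the reactances are almost known.

\begin{theorem}[Flow probes alone are insufficient]\label{thm:lower}
Let $\Gamma>1$, $\epsilon\in(0,1)$, and let $q\ge512$ be an integer. There is a graph of treewidth $2$ with $5q+2$ vertices and $3q+1$ suppliers, together with loads, limits and capacities, that has the following property. For every controller, possibly adaptive and randomized, that reads the flows at no more than $q/256-2$ dispatches, there is $r\in[1-\epsilon,1+\epsilon]^{\E}$ such that $J^*\le1/\Gamma$, while the controller's final dispatch has $J\ge\Gamma$ with probability greater than $1/2$.
\end{theorem}
\begin{proof}
\emph{Construction.} Set $\beta\triangleq\epsilon\sqrt q/4$. Unit $0$ consists of a supplier $s_0$ with range $[0,2\beta]$, a consumer $t_0$ with load $\beta$, and the edge $s_0t_0$. For $j=1,\dots,q$, unit $j$ has suppliers $s_j,t_j$ with range $[-1,1]$, a supplier $x_j$ with range $[-2,2]$, and consumers $p_j,p_j'$ with no load. Its edges are $s_jp_j$, $p_j't_j$, and those of the triangle $p_jp_j'x_j$. The edges $t_js_{j+1}$, with indices modulo $q+1$, join the units into a ring. The graph is outerplanar, so its treewidth is $2$.

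Call the $2q+1$ edges $t_js_{j+1}$ and $p_jp_j'$ \emph{ties}, and give them capacity $\beta/(16q\Gamma)$. All other edges have capacity $\Gamma\max\{1,\beta\}$. The reactance of $s_jp_j$ is $1+\epsilon g_j$, where $g$ is uniform on the unit sphere of $\RR^q$. All other reactances are $1$. With flows oriented along the ring, the phase drops around it give
\begin{equation}\label{eq:ring}
f_{s_0t_0}+\sum_{j=1}^q\bigl[(1+\epsilon g_j)f_{s_jp_j}+f_{p_j't_j}\bigr]+\sum_{e\text{ a tie}}f_e=0 .
\end{equation}

\emph{A safe dispatch exists if $\|g\|_1\ge\sqrt q/4$.} In this case there is $u\in[-1,1]^q$ with $\beta+\epsilon g\T u=0$. Send $\beta$ from $s_0$ to $t_0$, and send $u_j$ along each of the paths $s_jp_jx_j$ and $t_jp_j'x_j$. The resulting injections form a dispatch. The phase drops sum to zero around each triangle, and \eqref{eq:ring} holds, so these flows solve \eqref{eq:dc}. The ties carry no flow, and hence $J^*\le1/\Gamma$.

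By H\"older's inequality, $\|g\|_1\|g\|_4^2\ge1$. Since $\mathbb E\|g\|_4^4=3/(q+2)$, Markov's inequality gives $\Pr(\|g\|_1<\sqrt q/4)\le3/16$.

\emph{A dispatch weakly correlated with $g$ is unsafe.} Take any dispatch, let $u_j\triangleq m_{s_j}$ for $j\ge1$, and let $\mu$ be the largest absolute flow on a tie. Conservation gives $|f_{s_0t_0}-\beta|\le\mu$ and $|f_{s_jp_j}-u_j|\le\mu$. Conservation at $p_j$ and $p_j'$, together with the phase drops around the triangle, gives $f_{s_jp_j}+f_{p_j't_j}=3f_{p_jp_j'}$. Substituting in \eqref{eq:ring},
\[
|\beta+\epsilon g\T u|\le\bigl(1+3q+\epsilon\|g\|_1+2q+1\bigr)\mu\le8q\mu .
\]
Thus $|g\T u|\le\sqrt q/8$ implies $\mu\ge\beta/(16q)$, and so $J\ge\Gamma$.

\emph{Each reading reveals one linear function of $g$.} Conservation and the triangle equations do not involve $g$. They determine all flows from the dispatch and from $y\triangleq f_{t_0s_1}$. In particular, $f_{s_jp_j}=v_j+y$, where $v$ is a known function of the dispatch. Equation \eqref{eq:ring} is affine in $y$ with positive slope, and it involves $g$ only through $g\T v$ and $g\T\mathbf 1$. Hence $k$ readings can be simulated by $k+1$ adaptive linear queries to $g$.

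Append the vector $u$ of the final dispatch as one more query. Orthonormalize the queries in order, replacing any dependent one by a new orthogonal direction. Given the controller's random choices and the earlier answers, the component of $g$ orthogonal to the earlier queries has a rotation-invariant law. The $k+2$ answers are therefore distributed as $k+2$ coordinates of $g$. As $u$ lies in the span of the queries and $\|u\|_2^2\le q$, we get $\mathbb E(g\T u)^2\le k+2$. Consequently,
\[
\Pr\bigl(|g\T u|>\sqrt q/8\bigr)\le64(k+2)/q\le1/4 .
\]
With probability at least $9/16$, both $J^*\le1/\Gamma$ and $J\ge\Gamma$ hold. By averaging, the same is true for some fixed $g$.
\end{proof}

\section{Energy reformulation of the estimation problem}\label{sec:exact}

From now on we use $k$ flow--phase probes, collected as the columns of $X\in\RR^{n\times k}$. The data are
\[
F\triangleq HX,\qquad \Phi\triangleq\Lambda X .
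\]

\begin{definition}[Maximum-energy estimate]\label{def:est}
A vector $\hat r>0$ is \emph{consistent} if there is $Y\in\RR^{N\times k}$ such that
\begin{equation}\label{eq:consistent}
\hat RF=B\T Y,\qquad T\T Y=\Phi .
\end{equation}
A \emph{maximum-energy estimate} is a consistent vector that maximizes $\tr\Lambda(\hat r)$.
\end{definition}

The constraints \eqref{eq:consistent} are linear in $(\hat r,Y)$ and the objective is concave, so this is a convex program in the measured data. The true $r$ is consistent. It cannot be recovered in general: for two lines in series through a consumer, the probes see only the sum of the reactances.

The next object is used only in the analysis, since it depends on the unknown $H$.

\begin{definition}[Energy space and revealing probes]
For $x\in\RR^{\E}$, let $S(x)\triangleq H\T\diag(x)H$. The \emph{energy space} is $\Sp\triangleq\{S(x):x\in\RR^{\E}\}$. The matrix $X$ is \emph{revealing} if the only $S\in\Sp$ with $SX=0$ is $S=0$.
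\end{definition}

\begin{lemma}[Revealing probes give exact sensitivities]\label{lem:exact}
Every consistent $\hat r$ satisfies $S(\hat r-r)X=0$. If $X$ is revealing, then $r$ is a maximum-energy estimate, and every maximum-energy estimate has $\hat H=H$ and $\hat\Lambda=\Lambda$.
\end{lemma}
\begin{proof}
By \eqref{eq:H}, \eqref{eq:consistent} and Lemma~\ref{lem:thomson},
\[
H\T\hat RHX=H\T B\T Y=T\T Y=\Lambda X=H\T RHX ,
\]
which is the first claim. If $X$ is revealing, it follows that $H\T\hat RH=\Lambda$. Taking $K=H$ in \eqref{eq:thomson}, we obtain
\[
\Lambda=\hat\Lambda+(H-\hat H)\T\hat R(H-\hat H).
\]
Thus $\tr\hat\Lambda\le\tr\Lambda$ for every consistent $\hat r$. Equality holds exactly when $\hat H=H$, in which case $\hat\Lambda=\Lambda$.
\end{proof}

It remains to show that few probes are revealing. The graph enters through the next two lemmas.

\begin{lemma}[Rank across a separation]\label{lem:rank}
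For a separation of order at most $\ell$, the matrices $H[\E_2,\V_1]$ and $H[\E_1,\V_2]$ have rank at most $\ell$. Moreover, $S[\V_1,\V_2]$ has rank at most $2\ell$ for every $S\in\Sp$.
\end{lemma}
\begin{proof}
Let $z$ be supported in $\V_1$, and let $f'$ be the restriction of $Hz$ to $\E_2$. A vertex in $\V_2\setminus\V_1$ has all its edges in $\E_2$, so the net outflow of $f'$ there is zero unless the vertex is $0$. The vector of net outflows of $f'$ is therefore supported in $(\V_1\cap\V_2)\cup\{0\}$. Since it sums to zero, it lies in a fixed space of dimension at most $\ell$.

This vector determines $f'$. Indeed, $r_ef'_e$ is a difference of phases on each edge of $\E_2$, so zero net outflows imply $\sum_{e\in\E_2}r_e(f'_e)^2=0$. This proves the bound for $H[\E_2,\V_1]$, and the other is symmetric. Finally,
\[
S(x)[\V_1,\V_2]=\sum_{i=1}^2H[\E_i,\V_1]\T\diag(x_{\E_i})\,H[\E_i,\V_2],
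\]
and each of the two terms has a factor of rank at most $\ell$.
\end{proof}

\begin{lemma}[Separating a small group]\label{lem:group}
Let $I\subseteq\V$ with $|I|>2b$. There are a separation of order at most $b$ and disjoint sets $I_1\subseteq\V_1$, $I_2\subseteq\V_2$ with $I_1\cup I_2=I$ and $2b<|I_1|\le4b$.
\end{lemma}
\begin{proof}
Take a tree decomposition with bags of size at most $b$. By duplicating bags, make it rooted with at most two children per node, and assign to each element of $I$ its own leaf whose bag contains it. Choose a deepest node whose subtree contains more than $2b$ assigned leaves. That subtree contains at most $4b$ of them; let $I_1$ be the corresponding elements.

Let $\V_1$ be the union of the bags in the subtree. Let $\V_2$ be the union of the remaining bags and the bag of the chosen node. Then $\V_1\cap\V_2$ is that bag, and each edge can be assigned to a side containing both its ends.
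\end{proof}

Define
\begin{equation}\label{eq:kstar}
k^*\triangleq\min\bigl\{n,\ 6(\tau+1),\ \lfloor\sqrt{2M}\rfloor\bigr\}.
\end{equation}
The matrices in $\Sp$ are typically dense. We rescale them so that they tend to sparse matrices, as in the passage to initial terms in commutative algebra \cite[Ch.~15]{Eis}. To the limit we apply the substitution argument of Powell and Toint \cite{PT}.

\begin{lemma}[Generic probes are revealing]\label{lem:generic}
For every $r>0$ and every $k\ge k^*$, almost every $X\in\RR^{n\times k}$ is revealing.
\end{lemma}
\begin{proof}
\emph{A limiting pattern.} Give the position $\{i,j\}$ of a symmetric $n\times n$ matrix the weight $3^i+3^j$, where $i=j$ is allowed. Different positions have different weights. By Gaussian elimination, $\Sp$ has a basis $S_1,\dots,S_q$, with $q\le M$, whose heaviest nonzero entries equal $1$ and occupy distinct positions $\pi_1,\dots,\pi_q$.

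Let $w_a$ be the weight of $\pi_a$, and let $E_a$ be the symmetric matrix that is $1$ at $\pi_a$ and zero elsewhere. With $\Delta_t\triangleq\diag(t^{3^1},\dots,t^{3^n})$, we have
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}t^{-w_a}\Delta_tS_a\Delta_t=E_a .
\end{equation}
Regard $\mathcal P\triangleq\{\pi_1,\dots,\pi_q\}$ as a graph on $\{1,\dots,n\}$, in which a vertex with a loop is its own neighbor.

\emph{The pattern is sparse.} We claim that every nonempty $I\subseteq\{1,\dots,n\}$ contains a vertex with at most $k^*$ neighbors in $I$. Let $d$ be the least number of such neighbors. Then $d\le|I|\le n$ and $d^2\le d|I|\le2M$. It remains to prove $d\le6b$, which is clear if $|I|\le2b$.

Otherwise, take $I_1,I_2$ from Lemma~\ref{lem:group}. Suppose that $\mathcal P$ contains a matching of $2b+1$ edges between $I_1$ and $I_2$. The sum of the corresponding matrices $E_a$ has an $[I_1,I_2]$ block of rank $2b+1$. By \eqref{eq:limit}, this sum is a limit of matrices $\Delta_tS^{(t)}\Delta_t$ with $S^{(t)}\in\Sp$. Their $[I_1,I_2]$ blocks have rank at most $2b$, by Lemma~\ref{lem:rank} and because $\Delta_t$ is diagonal. Rank cannot increase in a limit, so no such matching exists.

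By K\H{o}nig's theorem, at most $2b$ vertices cover all edges of $\mathcal P$ between $I_1$ and $I_2$. Since $|I_1|>2b$, some vertex of $I_1$ is outside the cover. It has at most $4b$ neighbors in $I_1$, and its neighbors in $I_2$ belong to the cover. Hence $d\le6b$.

\emph{Probes for the pattern.} Let $X_0$ be an $n\times k$ Vandermonde matrix with distinct nodes, so that any set of at most $k$ rows is linearly independent. Let $P\neq0$ be a combination of the $E_a$, and let $I$ index its nonzero rows. By symmetry, $I$ also indexes its nonzero columns. By the claim, some nonzero row of $P$ has at most $k$ nonzero entries, so $PX_0\ne0$. Thus $E_1X_0,\dots,E_qX_0$ are linearly independent.

\emph{Probes for $\Sp$.} By \eqref{eq:limit}, the matrices $\Delta_tS_a\Delta_tX_0$ are linearly independent for large $t$. Since $\Delta_t$ is invertible, so are $S_1X,\dots,S_qX$ for $X=\Delta_tX_0$. Their Gram determinant is therefore a polynomial in $X$ that is not identically zero. Outside its zero set, which has measure zero, $X$ is revealing.
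\end{proof}

These lemmas combine into the main result.

\begin{theorem}[Few probes achieve optimization]\label{thm:main}
Consider the linear network \eqref{eq:dc} on any connected graph, with any reactances $r>0$. Apply $k\ge k^*$ noiseless flow--phase probes, with $X$ drawn from any distribution that has a density. Then, with probability one:
\begin{enumerate}[(i)]
\item a maximum-energy estimate exists, and every such estimate has $\hat H=H$;
\item for the present loads, and for any later loads that admit a dispatch, one reading of the flows and the program \eqref{eq:lp} with $\hat H$ in place of $H$ solve Problem~\ref{prb}.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:generic}, $X$ is almost surely revealing, and Lemma~\ref{lem:exact} gives (i). A reading $f^0$ determines $m^0=Bf^0$, and $H$ does not depend on the loads. Hence all data of \eqref{eq:lp} are known exactly, which gives (ii).
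\end{proof}

The distribution of $X$ may be supported in an arbitrarily small ball. If the network starts strictly within its line and supplier limits, sufficiently small probes keep it there. On the networks of Theorem~\ref{thm:lower}, $18$ flow--phase probes suffice for every $q$.

\section{Approximate estimation of sensitivities}\label{sec:approx}

The proof of Lemma~\ref{lem:generic} gives no useful bound on the effect of measurement errors. We obtain one at the cost of a logarithmic factor in the number of probes. Throughout this section, the controller knows bounds on the reactances. After rescaling phases and reactances by a common factor, we write them as
\begin{equation}\label{eq:bounds}
1/\kappa\le r_e\le1,\qquad e\in\E .
\end{equation}

We use Bodlaender's theorem \cite{Bod}: $\G$ has a rooted tree decomposition with at most two children per node, bags of size at most $3b$, and depth $h=O(\log N)$. Two nodes are \emph{unrelated} if neither lies in the subtree of the other.

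\begin{lemma}[Local redispatches]\label{lem:local}
There is an orthogonal decomposition $\RR^n=\bigoplus_a\Psi_a$, indexed by the nodes of this tree, with $\dim\Psi_a\le9b$ and with the following property. If $a,a'$ are unrelated, then $z\T Sz'=0$ for all $S\in\Sp$, $z\in\Psi_a$ and $z'\in\Psi_{a'}$.
\end{lemma}
\begin{proof}
Let $\V_a$ be the set of vertices that appear only in bags of the subtree of $a$, and let $\E_a$ be the set of edges with an end in $\V_a$. For unrelated nodes, the sets $\V_a$ are disjoint. So are the sets $\E_a$, because a bag containing an edge of $\E_a$ lies in the subtree of $a$. Every neighbor of $\V_a$ outside $\V_a$ belongs to the bag of $a$. Hence $\E_a$ and its complement are the edge sets of a separation of order at most $3b$.

Let $W_a$ be the space of $z\in\RR^n$ that are supported in $\V_a$ and for which $Hz$ vanishes outside $\E_a$. With $n_a\triangleq|\V_a\cap\{1,\dots,n\}|$, Lemma~\ref{lem:rank} gives $n_a-3b\le\dim W_a\le n_a$. The spaces $W_{a'}$ of the children $a'$ of $a$ are mutually orthogonal subspaces of $W_a$. Let $\Psi_a$ be the orthogonal complement of their sum in $W_a$.

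A vertex of $\V_a$ that belongs to no $\V_{a'}$ lies in the bag of $a$. Therefore
\[
\dim\Psi_a\le n_a-\sum_{a'}(n_{a'}-3b)\le3b+6b .
\]
At the root, $W_a=\RR^n$, so the spaces $\Psi_a$ decompose $\RR^n$. For unrelated nodes, $Hz$ and $Hz'$ have disjoint supports, and hence $z\T S(x)z'=\sum_ex_e(Hz)_e(Hz')_e=0$.
\end{proof}

\begin{lemma}[Gaussian probes are stably revealing]\label{lem:gauss}
There is an absolute constant $c_0$ with the following property. Let $p\in(0,1)$ and $k\ge c_0(b\log N+\log(1/p))$, and let $X$ have independent standard Gaussian entries. With probability at least $1-p$,
\[
\|S\|\Fr\le4\cdot8^h\,k^{-1/2}\|SX\|\Fr\qquad\text{for all }S\in\Sp .
\]
\end{lemma}
\begin{proof}
Work in an orthonormal basis adapted to Lemma~\ref{lem:local}. The basis does not depend on $X$, so $X$ remains standard Gaussian. For a node $a$, let $X_a^\uparrow$ consist of the rows of $X$ belonging to $a$ and its ancestors. Let $X_a^{j}$ consist of the rows belonging to its descendants at distance $j\ge1$. These matrices have at most $9b(h+1)$ and $9b\,2^j$ rows, respectively.

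For a $q\times k$ standard Gaussian matrix, each of the bounds $\sigma_{\max}\le\sqrt k+\sqrt q+s$ and, if $q\le k$, $\sigma_{\min}\ge\sqrt k-\sqrt q-s$ fails with probability at most $e^{-s^2/2}$ \cite[Thm.~II.13]{DS}. Take $s=\sqrt k/4$, and take $c_0$ so large that $k\ge144b(h+1)$ and $2^{h+1}(h+1)e^{-k/32}\le p$. With probability at least $1-p$, all nonempty blocks then satisfy
\[
\sigma_{\min}(X_a^\uparrow)\ge\tfrac12\sqrt k,\qquad
\sigma_{\max}(X_a^j)\le\tfrac32\,2^{j/2}\sqrt k .
\]

Fix $S\in\Sp$. Let $S_a^\uparrow$ and $S_a^j$ be the parts of its row block $a$ in the corresponding columns. By Lemma~\ref{lem:local},
\[
(SX)_a=S_a^\uparrow X_a^\uparrow+\sum_{j\ge1}S_a^jX_a^j,
\]
and so
\[
\|S_a^\uparrow\|\Fr\le2k^{-1/2}\|(SX)_a\|\Fr+3\sum_{j\ge1}2^{j/2}\|S_a^j\|\Fr .
\]
Let $\nu_\ell^2$ be the sum of $\|S_a^\uparrow\|\Fr^2$ over the nodes at depth $\ell$. Since $S$ is symmetric, the sum of $\|S_a^j\|\Fr^2$ over the same nodes is at most $\nu_{\ell+j}^2$. With $y\triangleq2k^{-1/2}\|SX\|\Fr$, Minkowski's inequality gives
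\[
\nu_\ell\le y+3\sum_{j=1}^{h-\ell}2^{j/2}\nu_{\ell+j}.
\]
As $3\sum_{j\ge1}(\sqrt2/8)^j<2/3$, downward induction from $\ell=h$ yields $\nu_\ell\le8^{h-\ell}y$. Finally, $\|S\|\Fr^2\le2\sum_\ell\nu_\ell^2\le4\cdot64^hy^2$.
\end{proof}

Suppose now that the measurements $\tilde F,\tilde\Phi$ satisfy $|\tilde F-F|\le\eta$ and $|\tilde\Phi-\Phi|\le\eta$, with $\eta$ known. We replace Definition~\ref{def:est} by the convex program
\begin{equation}\label{eq:robust}
\max_{\hat r,\,Y}\ \tr\Lambda(\hat r)\qquad\text{s.t.}\quad
1/\kappa\le\hat r\le1,\quad |\hat R\tilde F-B\T Y|\le3\eta,\quad T\T Y=\tilde\Phi .
\end{equation}

\begin{theorem}[Estimation from inexact measurements]\label{thm:noise}
Assume \eqref{eq:bounds}, and choose $k$ and $X$ as in Lemma~\ref{lem:gauss}. With probability at least $1-p$, the following holds for every $\eta\ge0$ and all measurement errors bounded by $\eta$. The program \eqref{eq:robust} has a solution, and every solution satisfies
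\begin{equation}\label{eq:error}
\|\hat H-H\|\Fr\le N^{c}\sqrt{\kappa\eta},
\end{equation}
where $c$ is an absolute constant. If $m^0$ is a dispatch and $f^0$ is also known to within $\eta$, then solving \eqref{eq:lp} with the estimated data gives a dispatch with
\[
J\le J^*+\frac{2}{\min_e\bar f_e}\Bigl(\eta+N^c\sqrt{\kappa\eta}\,\|m_{\max}-m_{\min}\|_2\Bigr).
\]
\end{theorem}
\begin{proof}
The true $r$ is feasible: take for $Y$ the true phase changes, altered by at most $\eta$ at suppliers $1,\dots,n$ so as to match $\tilde\Phi$. The feasible vectors $\hat r$ form a compact polyhedron, so a maximizer exists, and it has $\tr\hat\Lambda\ge\tr\Lambda$.

Let $S\triangleq S(\hat r-r)$. Since $H\T B\T Y=\tilde\Phi$,
\[
SX=H\T\hat R(F-\tilde F)+H\T(\hat R\tilde F-B\T Y)+(\tilde\Phi-\Phi).
\]
As $|H|\le1$, every entry is at most $5M\eta$ in absolute value. On the event of Lemma~\ref{lem:gauss},
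\[
\tr S\le\sqrt n\,\|S\|\Fr\le20\cdot8^hnM\eta .
\]
Taking $K=H$ in \eqref{eq:thomson},
\[
\kappa^{-1}\|\hat H-H\|\Fr^2\le\tr(H\T\hat RH)-\tr\hat\Lambda=\tr S+\tr\Lambda-\tr\hat\Lambda\le\tr S .
\]
Since $h=O(\log N)$ and $M\le N^2$, this gives \eqref{eq:error}.

Every feasible $z$ in \eqref{eq:lp} has $\|z\|_2\le\|m_{\max}-m_{\min}\|_2$. The estimated and true objectives thus differ everywhere by at most half of the stated bound on $J-J^*$, which proves the last claim.
\end{proof}

If a fixed mean-square accuracy is enough, the treewidth plays no role. The following result uses random projections as in \cite{SS}. It concerns the flows caused by a typical redispatch, and does not by itself give a near-optimal value of $J$.

\begin{proposition}[Mean-square estimation on every graph]\label{pro:ms}
Assume \eqref{eq:bounds}, and let $\epsilon,p\in(0,1)$. Apply $k\ge72\epsilon^{-2}\log(2M/p)$ noiseless flow--phase probes that are independent, centered and Gaussian, with any covariance $W\succ0$. Let $\hat r$ maximize $\tr(W\Lambda(\hat r))$ over the consistent vectors in $[1/\kappa,1]^{\E}$. With probability at least $1-p$,
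\[
\|(\hat H-H)W^{1/2}\|\Fr^2\le\epsilon\kappa\,\|HW^{1/2}\|\Fr^2 .
\]
\end{proposition}
\begin{proof}
Let $v_e\triangleq(HWH\T)_{ee}$ and $\hat v_e\triangleq k^{-1}\sum_jF_{ej}^2$. Then $\hat v_e$ is distributed as $v_e\chi_k^2/k$. For $t\in(0,1)$ we have $\Pr(|\chi^2_k/k-1|\ge t)\le2e^{-kt^2/8}$ \cite[Ex.~2.11]{Wai}. So, with probability at least $1-p$, $|\hat v_e-v_e|\le\epsilon v_e/3$ for all $e$.

By Lemma~\ref{lem:exact}, $\tr(X\T S(\hat r-r)X)=0$, that is, $\sum_e\hat r_e\hat v_e=\sum_er_e\hat v_e$. As all terms are nonnegative,
\[
\sum_e\hat r_ev_e\le\frac{1+\epsilon/3}{1-\epsilon/3}\sum_er_ev_e\le(1+\epsilon)\sum_er_ev_e .
\]
Maximality gives $\tr(W\hat\Lambda)\ge\tr(W\Lambda)=\sum_er_ev_e$. By \eqref{eq:thomson},
\[
\kappa^{-1}\|(\hat H-H)W^{1/2}\|\Fr^2\le\sum_e\hat r_ev_e-\tr(W\hat\Lambda)\le\epsilon\sum_er_ev_e\le\epsilon\|HW^{1/2}\|\Fr^2 . \qedhere
\]
\end{proof}

\section{Application to microgrids}

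Consider the lossless, constant-voltage microgrid used in \cite{CJBD,SDB}. The flow from $i$ to a neighbor $j$ is $A_{ij}\sin(\theta_i-\theta_j)$, where $A_{ij}=A_{ji}>0$ is unknown. Let $m_i(t)$ be the total flow leaving vertex $i$. The dynamics are
\begin{equation}\label{eq:droop}
D_i\dot\theta_i=P_i-m_i\quad\text{at suppliers},\qquad 0=P_i-m_i\quad\text{at consumers},
\end{equation}
where $P_i$ is the set point or load and $D_i>0$ is the droop coefficient.

\subsection{Phases from power measurements}
Integrating \eqref{eq:droop} over a common time interval gives, at each supplier,
\begin{equation}\label{eq:integral}
\theta_i(t_1)-\theta_i(t_0)=\frac1{D_i}\int_{t_0}^{t_1}\bigl(P_i(t)-m_i(t)\bigr)\,dt .
\end{equation}
The right-hand side involves only the supplier's own settings and output power. Subtracting the value at supplier $0$ gives the change in $\theta_i-\theta_0$, which is the phase datum of a probe. Thus the information that is missing in Theorem~\ref{thm:lower} is contained in the energy that each inverter exchanges during the transient.

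In a phase-locked state with frequency $\omega$, supplier $i$ injects $P_i-\omega D_i$, where $\omega=\sum_{i\in\V}P_i/\sum_{i=0}^nD_i$. Changing the set points by $Tz$ leaves $\omega$ unchanged, and so changes the steady-state injections by exactly $Tz$. If the sine is replaced by its argument, this is a flow--phase probe with $r_{ij}=1/A_{ij}$, and Theorem~\ref{thm:main} applies as stated.

\subsection{Sensitivities for sinusoidal flows}
Let $\theta^0$ be a phase-locked state with $|\theta^0_i-\theta^0_j|<\pi/2$ on every line. Such a state is locally exponentially stable modulo rotations \cite{SDB}. Define the incremental reactances
\[
r_{ij}\triangleq\frac1{A_{ij}\cos(\theta_i^0-\theta_j^0)}>0 .
\]

\begin{corollary}[Sensitivities of a droop-controlled microgrid]\label{cor:ac}
Suppose that the incremental reactances satisfy \eqref{eq:bounds} after rescaling, and choose $X$ as in Lemma~\ref{lem:gauss}. With constant loads, apply each column of $\alpha TX$ as a change from the original set points. Measure the steady-state changes of flows and relative supplier phases, the latter by \eqref{eq:integral}, and divide them by $\alpha$. Solve \eqref{eq:robust} with a tolerance $\eta(\alpha)$ such that $\eta(\alpha)\to0$ and $\eta(\alpha)/\alpha\to\infty$ as $\alpha\to0^+$.

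Then $H(r)$ is the Jacobian of the steady-state flows with respect to the redispatch. With probability at least $1-p$, for all sufficiently small $\alpha>0$,
\[
\|\hat H-H(r)\|\Fr\le N^c\sqrt{\kappa\,\eta(\alpha)} .
\]
\end{corollary}
\begin{proof}
At $\theta^0$, the derivative of the injections with respect to the phases is $BR^{-1}B\T$. This matrix is invertible from phases modulo constants to injections with zero sum. By the implicit function theorem, the nearby phase-locked state depends smoothly on the redispatch, and its derivatives satisfy \eqref{eq:H}. For small $\alpha$, the network settles at this state by local exponential stability. The divided measurements are therefore $HX+O(\alpha)$ and $\Lambda X+O(\alpha)$. Their errors are eventually below $\eta(\alpha)$, and Theorem~\ref{thm:noise} applies.
\end{proof}

This provides the Jacobian needed by feedback optimization schemes such as \cite{POBD}. The minimax problem with sinusoidal flows is nonconvex on meshed graphs, and we make no claim about its global minimum.

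\section{Conclusion}
We studied the minimax flow problem on meshed linear networks whose reactances are unknown. Steady-state flows alone can require a number of experiments proportional to the number of suppliers. With supplier phases, which droop control provides, $\min\{6\tau+6,\lfloor\sqrt{2M}\rfloor\}$ noiseless random experiments at constant load almost surely give the exact optimum. The reason is that these experiments fix the energy of every redispatch, after which Thomson's principle singles out the true flows.

\subsubsection*{Extension to highly meshed graphs}
We have not shown that the dependence on $\tau$ or on $\sqrt M$ in \eqref{eq:kstar} is necessary. Our proof uses \eqref{eq:consistent} only after multiplication by $H\T$, and thereby discards one equation per independent cycle and per probe. Together with Proposition~\ref{pro:ms}, this leaves open whether a polylogarithmic number of flow--phase probes gives the exact optimum on every graph.

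\end{document}
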